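\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Short proofs for risk-sensitive safety analysis\\
from the definition of Conditional Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper simplifies the theory of risk-sensitive safe sets due to
Chapman, Bonalli, Smith, Yang, Pavone, and Tomlin. The setting is a
stochastic system on Borel spaces with a finite horizon and bounded
measurable costs. Their main theorem bounds the Conditional
Value-at-Risk (CVaR) of the largest constraint violation along a
trajectory in terms of an expected sum of exponential costs, and it
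thereby under-approximates the safe sets. We prove this theorem in full
by evaluating the infimum that defines CVaR at one explicit threshold.
The proof is a single chain of three inequalities, whose only analytic
ingredient is $1+z\le e^z$. It streamlines a classical comparison of
hinge and exponential losses, and it uses no duality, quantiles,
coherence properties, or inversion of tail bounds. We also give a short
proof of the same authors' dynamic programming theorem, without their
weak compactness argument. For bounded upper semi-continuous costs, we
show that weak continuity of the transition kernel suffices and that
their upper bound is an equality.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{afety} of an uncertain control system can be judged by
its worst possible trajectory \cite{mitchell} or by its probability of
leaving a desired region \cite{abate}. The first criterion ignores how
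likely a violation is, and the second ignores how large it is.
Conditional Value-at-Risk (CVaR) \cite{ru} responds to both features,
since it averages a cost over a prescribed fraction of the worst
outcomes.

Chapman et al.\ \cite{source}, building on \cite{acc}, call an initial
state safe if the CVaR of the largest constraint violation along the
trajectory can be made small. Under continuity and compactness
assumptions, the resulting safe sets can be found exactly by dynamic
programming (DP) on an augmented state space \cite{exact}. The main
result of \cite{source} offers a cheaper guarantee. It bounds the CVaR in
terms of an expected cumulative cost \cite[Thm.~1]{source}, so that an
ordinary Markov decision process (MDP) supplies under-approximations to
the safe sets \cite[Thm.~2]{source}.

Exponential bounds for CVaR have a longer history. Nemirovski and Shapiro
\cite{ns} compare convex approximations to chance constraints, among
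which the hinge function $\max(1+z,0)$ produces CVaR and the larger
function $e^z$ produces the Chernoff bound. Pinelis \cite{pinelis} places
these two functions in a monotone family. Ahmadi-Javid \cite{aj} studies
the optimized Chernoff bound as a risk measure, the Entropic
Value-at-Risk (EVaR), which dominates CVaR. Ben-Tal and Teboulle
\cite{bt} treat CVaR and the exponential certainty equivalent as two
instances of a minimization over a threshold.

Our primary contribution is a direct proof of \cite[Thms.~1 and
2]{source}. To certify that a CVaR is at most $r$, we evaluate its
defining infimum at $r-1/\gamma$, where $\gamma$ is the parameter of the
exponential cost. Both theorems can be read off from the resulting line.
The comparison of the hinge with the exponential is taken from
\cite{ns,pinelis}, and bounding the hinge of a maximum by a sum of hinges
is a device of Lai and Robbins \cite{lr}. We claim no new scalar
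inequality. The simplification is that, with this threshold, none of the
intermediate results in the earlier proofs is needed.

Our secondary contribution concerns the DP theorem
\cite[Thm.~3]{source}, whose original proof rests on three lemmas about
the weak topology of $L^2$. Written as an infimum over thresholds, the DP
operator visibly preserves upper semi-continuity. Keeping the original
hypothesis of bounded upper semi-continuous costs, we relax continuity of
the transition kernel in total variation to weak continuity, and we show
that the DP computes the optimal value rather than just an upper bound.

\emph{Organization}. Sec.~\ref{back} defines CVaR. Sec.~\ref{main} proves
the main theorem, and Sec.~\ref{dp} states the DP theorem, which is
proved in the Appendix. Sec.~\ref{ex} works out two examples, and
Sec.~\ref{conc} concludes.

\section{Background on Conditional Value-at-Risk}\label{back}
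We write $z_+\coloneqq\max(z,0)$, denote the indicator of a set $B$ by
$I_B$, and abbreviate upper semi-continuous to usc. Borel spaces are
taken to be non-empty; recall that they are separable and metrizable.

For an integrable random cost $Y$ and a level $\alpha\in(0,1]$, the
definition of CVaR adopted in \cite[Eq.~(1)]{source} is the formula of
Rockafellar and Uryasev \cite{ru},
\begin{equation}\label{def}
\CVaR_\alpha(Y)\coloneqq\inf_{s\in\mathbb R}
\Big(s+\tfrac1\alpha E\big((Y-s)_+\big)\Big).
\end{equation}
We call $s$ a \emph{threshold}. The expression being minimized is finite
and at least $E(Y)$, so the infimum is a real number. No other fact about
CVaR is assumed in this paper.

\section{CVaR-Based Risk-Sensitive Safety Analysis}\label{main}
We work with the model of \cite{source}. The state space $S$ and the
control space $A$ are Borel spaces, and $T\ge1$ is an integer. The
transition law $Q(\cdot|x,u)$ is a Borel stochastic kernel on $S$ given
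$S\times A$. In \cite{source}, it is the distribution of $f(x,u,D_t)$ for
a Borel map $f$ and a random disturbance $D_t$.

The set $\Pi$ consists of all randomized history-dependent policies
$\pi=(\pi_0,\dots,\pi_{T-1})$, with $\pi_t$ a Borel stochastic kernel on
$A$ given $(S\times A)^t\times S$. Starting from $X_0=x$ and integrating
successively against $\pi_0,Q,\pi_1,Q,\dots$ defines the law $P_x^\pi$ of
the trajectory $(X_0,U_0,\dots,U_{T-1},X_T)$. Expectation and CVaR under
this law are written $E_x^\pi$ and $\CVaR_{\alpha,x}^\pi$.

\subsection{On Evaluating a Maximum Cost via CVaR}
A bounded Borel function $g_K:S\to\mathbb R$, of either sign, measures
how badly a state violates a constraint set $K$. The largest violation
and its risk are
\begin{equation*}
G\coloneqq\max_{0\le t\le T}g_K(X_t),\qquad
W_\alpha(x,\pi)\coloneqq\CVaR_{\alpha,x}^\pi(G).
\end{equation*}
For $\gamma>0$, this risk will be compared with
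\begin{equation*}
J_{\alpha,\gamma}(x,\pi)\coloneqq\frac1\alpha
E_x^\pi\Big(\sum_{t=0}^T e^{\gamma g_K(X_t)}\Big)\in(0,\infty).
\end{equation*}
The infima of these two quantities over $\pi\in\Pi$ are denoted by
$W_\alpha^*(x)$ and $J_{\alpha,\gamma}^*(x)$. They are finite because
$g_K$ is bounded.

\subsection{Risk-Sensitive Safe Sets}
\begin{definition}[Safe Sets {\cite{source}}]
For $\alpha\in(0,1]$, $r\in\mathbb R$, and $\pi\in\Pi$, let
\begin{align*}
\mathcal S_\alpha^{r,\pi}&\coloneqq\{x\in S:W_\alpha(x,\pi)\le r\},\\
\mathcal S_\alpha^{r}&\coloneqq\{x\in S:W_\alpha^*(x)\le r\}.
\end{align*}
\end{definition}

\subsection{Under-Approximation Method}
We first recall two existing routes to the main theorem, so that the
reader can compare them with the proof below.

The proof in \cite{source} bounds $G$ by a log-sum-exponential and
applies monotonicity and positive homogeneity of CVaR. It then moves the
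logarithm outside CVaR, by means of the dual representation of CVaR and
Jensen's inequality under a changed measure. A further lemma replaces
CVaR by a scaled expectation.

Alternatively, one can combine $e^{\gamma G}\le\sum_te^{\gamma g_K(X_t)}$
with the theorem that EVaR dominates CVaR \cite{aj}. The work then lies
in that theorem. Its most elementary published proof known to us is
\cite[Eq.~(2.4), Thm.~2.3]{pinelis}; see also \cite{ns}. There, one forms
a hinge bound and an exponential bound on the tail probability, optimizes
each over a scale parameter, and compares their generalized inverses. A
level-set argument then identifies the inverses with CVaR and EVaR, for
$\alpha<1$. Our proof keeps the pointwise comparison from this route and
dispenses with the tail bounds, their optimization, their inversion, and
the identification.

\begin{theorem}[Upper Bound for the Risk of $G$]\label{thm1}
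Let $g_K$ be bounded and Borel. For all $x\in S$, $\pi\in\Pi$,
$\alpha\in(0,1]$, and $\gamma>0$,
\begin{equation}\label{bound}
\CVaR_{\alpha,x}^\pi(G)\le\frac1\gamma\log\bigg(\frac1\alpha
E_x^\pi\Big(\sum_{t=0}^Te^{\gamma g_K(X_t)}\Big)\bigg).
\end{equation}
\end{theorem}

This is \cite[Thm.~1]{source}, which is stated there for $\gamma\ge1$.

\begin{IEEEproof}
For every $r\in\mathbb R$,
\begin{align}
1+\gamma\big(&W_\alpha(x,\pi)-r\big)\notag\\
&\overset{(a)}{\le}\tfrac1\alpha
 E_x^\pi\Big(\big(1+\gamma(G-r)\big)_+\Big)\notag\\
&\overset{(b)}{\le}\tfrac1\alpha
 E_x^\pi\Big({\textstyle\sum_{t=0}^T}
 \big(1+\gamma(g_K(X_t)-r)\big)_+\Big)\notag\\
&\overset{(c)}{\le}e^{-\gamma r}J_{\alpha,\gamma}(x,\pi).\label{chain}
\end{align}
For $(a)$, take $s=r-1/\gamma$ in \eqref{def}, subtract $s$, and multiply
by $\gamma$. Step $(b)$ holds because, on each trajectory, $G$ equals
some $g_K(X_t)$ and all summands are non-negative. Step $(c)$ is
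$(1+z)_+\le e^z$. Now choose $r=\frac1\gamma\log
J_{\alpha,\gamma}(x,\pi)$. The last member of \eqref{chain} is then $1$,
so $W_\alpha(x,\pi)\le r$.
\end{IEEEproof}

The same chain yields the under-approximations.

\begin{definition}[Approximation Sets {\cite{source}}]
For $\alpha\in(0,1]$, $r\in\mathbb R$, $\gamma>0$, and $\pi\in\Pi$, let
\begin{align*}
\mathcal U_{\alpha,\gamma}^{r,\pi}&\coloneqq
 \{x\in S:J_{\alpha,\gamma}(x,\pi)\le e^{\gamma r}\},\\
\mathcal U_{\alpha,\gamma}^{r}&\coloneqq
 \{x\in S:J_{\alpha,\gamma}^*(x)\le e^{\gamma r}\}.
\end{align*}
\end{definition}

\begin{theorem}[Under-Approximations]\label{thm2}
Let $g_K$ be bounded and Borel. For all $\alpha\in(0,1]$,
$r\in\mathbb R$, $\gamma>0$, and $\pi\in\Pi$,
\begin{equation*}
\mathcal U_{\alpha,\gamma}^{r,\pi}\subseteq\mathcal S_\alpha^{r,\pi}
\qquad\text{and}\qquad
\mathcal U_{\alpha,\gamma}^{r}\subseteq\mathcal S_\alpha^{r}.
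\end{equation*}
\end{theorem}
\begin{IEEEproof}
If $x\in\mathcal U_{\alpha,\gamma}^{r,\pi}$, the last member of
\eqref{chain} is at most $1$, and hence $W_\alpha(x,\pi)\le r$. Taking
infima over $\pi$ in \eqref{chain} gives
$1+\gamma(W_\alpha^*(x)-r)\le e^{-\gamma r}J_{\alpha,\gamma}^*(x)$, from
which the second inclusion follows in the same way.
\end{IEEEproof}

This is \cite[Thm.~2]{source}, and the proof of the main result is
complete.

\begin{remark}[An Intermediate Approximation]\label{rem1}
One may stop before step $(c)$. Let $\mathcal V_{\alpha,\gamma}^r$ be the
set of $x\in S$ such that
\begin{equation*}
\inf_{\pi\in\Pi}E_x^\pi\Big({\textstyle\sum_{t=0}^T}
\big(1+\gamma(g_K(X_t)-r)\big)_+\Big)\le\alpha.
\end{equation*}
Taking infima throughout \eqref{chain} shows that
$\mathcal U_{\alpha,\gamma}^r\subseteq\mathcal V_{\alpha,\gamma}^r
\subseteq\mathcal S_\alpha^r$. The middle set also comes from an MDP on
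the original state space, and one MDP serves all levels $\alpha$. The
price is that this MDP depends on $r$, whereas the one for
$\mathcal U_{\alpha,\gamma}^r$ does not.
\end{remark}

\section{The Parameter-Independent Safety Analysis Framework}\label{dp}
To avoid tuning $\gamma$, Chapman et al.\ introduce a second risk
functional, in which each transition is reweighted separately. Fix
$\alpha\in(0,1]$, and put $\beta\coloneqq\alpha^{1/T}$.

\begin{definition}[Stage-Wise Risk Functional {\cite{source}}]
Let $\mathcal R_\alpha(x,u)$ contain the Borel functions
$\xi:S\to\mathbb R$ that satisfy $0\le\xi\le1/\beta$ almost everywhere
and have integral $1$, both with respect to $Q(\cdot|x,u)$. Let
$\mathcal D_\alpha$ contain the tuples $\zeta=(\xi_0,\dots,\xi_{T-1})$ of
Borel functions on $S\times S\times A$ with
$\xi_t(\cdot|x,u)\in\mathcal R_\alpha(x,u)$ for all $t,x,u$. For a
bounded random cost $Y$, set
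\begin{equation*}
\rho_{\alpha,x}^\pi(Y)\coloneqq\sup_{\zeta\in\mathcal D_\alpha}
E_x^\pi\Big(Y\prod_{t=0}^{T-1}\xi_t(X_{t+1}|X_t,U_t)\Big).
\end{equation*}
The corresponding safe set is $\bar{\mathcal S}_\alpha^r\coloneqq
\{x\in S:\inf_{\pi\in\Pi}\rho_{\alpha,x}^\pi(Y)\le r\}$.
\end{definition}

\begin{assumption}[Cumulative Cost]\label{as1}
$Y=c_T(X_T)+\sum_{t=0}^{T-1}c_t(X_t,U_t)$, where $c_0,\dots,c_T$ are
bounded and usc.
\end{assumption}

\begin{assumption}[Weak Continuity of $Q$]\label{as2}
The map $(x,u)\mapsto\int_Sh\,\dd Q(\cdot|x,u)$ is continuous whenever
$h:S\to\mathbb R$ is bounded and continuous.
\end{assumption}

\begin{remark}[Comparison of Assumptions]
Assumption~\ref{as1} is the one made in \cite{source}.
Assumption~\ref{as2} is implied by the continuity in total variation
required there. By dominated convergence, it also holds whenever
$f(x,u,d)$ is continuous in $(x,u)$, even if the disturbance is discrete.
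\end{remark}

\begin{theorem}[DP for the Stage-Wise Functional]\label{thm3}
Under Assumptions~\ref{as1} and \ref{as2}, set $J_T^\alpha\coloneqq c_T$
and, for $t=T-1,\dots,0$,
\begin{align*}
v_t^\alpha(x,u)&\coloneqq c_t(x,u)+\sup_{\xi\in\mathcal R_\alpha(x,u)}
\int_SJ_{t+1}^\alpha\,\xi\,\dd Q(\cdot|x,u),\\
J_t^\alpha(x)&\coloneqq\inf_{u\in A}v_t^\alpha(x,u).
\end{align*}
Then the following statements hold.
\begin{enumerate}
\item Each $J_t^\alpha$ is bounded and usc.
\item For each $\epsilon>0$, some deterministic Markov policy
$\pi^\epsilon$ satisfies
$\rho_{\alpha,x}^{\pi^\epsilon}(Y)\le J_0^\alpha(x)+\epsilon$ for all
$x\in S$.
\item $\inf_{\pi\in\Pi}\rho_{\alpha,x}^\pi(Y)=J_0^\alpha(x)$ for all
$x\in S$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Statements 1) and 2), with the resulting
inequality ``$\le$'' in 3), recover \cite[Thm.~3]{source}. The equality
shows that $\bar{\mathcal S}_\alpha^r$ is precisely a sub-level set of
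$J_0^\alpha$. Equalities of this kind are familiar for robust MDPs
\cite{iyengar} and recursive risk measures \cite{rusz,bg}, under other
hypotheses. For instance, \cite[Thm.~4.7]{bg} assumes compact control
sets and lower semi-continuous costs.

\section{Analytical Examples}\label{ex}
\subsection{A Nearly Tight Case}
Let $S=\{0,1\}$, $T=1$, and $X_0=0$, and let $X_1=1$ with probability
$\alpha$ regardless of the control. Take $g_K(1)=0$ and $g_K(0)=-m$ with
$m>0$. For $Y=G$, the expression in \eqref{def} is at least
$s+(-s)_+\ge0$ and vanishes at $s=0$, so the CVaR is $0$. The right side
of \eqref{bound} is
$\frac1\gamma\log\big(1+\frac{2-\alpha}{\alpha}e^{-\gamma m}\big)$, which
tends to $0$ as $m\to\infty$. Hence, the factor $1/\alpha$ in
Theorem~\ref{thm1} cannot be lowered in general.

\subsection{A Conservative Case}
Let $g_K\equiv0$ and $r=1/\gamma$, and suppose that $(T+1)/\alpha>e$.
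Then $J_{\alpha,\gamma}^*\equiv(T+1)/\alpha>e^{\gamma r}$, so
$\mathcal U_{\alpha,\gamma}^r$ is empty. The stage cost in
Remark~\ref{rem1} vanishes, so
$\mathcal V_{\alpha,\gamma}^r=\mathcal S_\alpha^r=S$. Thus, omitting step
$(c)$ can enlarge the certified set strictly.

\section{Concluding Remarks}\label{conc}
The under-approximation theorem of \cite{source} follows from the
definition of CVaR at a single threshold. The proof displays the three
sources of conservatism separately: fixing the threshold, replacing a
maximum by a sum, and replacing a hinge by an exponential. The last can
be removed without augmenting the state space. We have not tested
numerically how much this gains on the temperature and stormwater systems
of \cite{source}.

\section*{Appendix}
Write $z=(x,u)$. The next lemma is the standard duality for CVaR. We
include its proof, which also supplies an explicit maximizer.

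\begin{lemma}[Threshold Form of the Supremum]\label{lem}
Let $J:S\to[-b,b]$ be Borel, where $b<\infty$. For every
$z\in S\times A$, with $\mu\coloneqq Q(\cdot|z)$,
\begin{equation*}
\max_{\xi\in\mathcal R_\alpha(z)}\int_SJ\xi\,\dd\mu
=\min_{s\in\mathbb R}\Big(s+\frac1\beta\int_S(J-s)_+\,\dd\mu\Big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For all $\xi\in\mathcal R_\alpha(z)$ and $s\in\mathbb R$,
\begin{equation}\label{weak}
\int J\xi\,\dd\mu=s+\int(J-s)\xi\,\dd\mu
\le s+\frac1\beta\int(J-s)_+\,\dd\mu.
\end{equation}
It remains to find one pair $(\xi,s)$ with equality. The function
$s\mapsto\mu(J>s)$ is non-increasing, right-continuous, and zero at $b$,
so
\begin{equation}\label{quant}
q\coloneqq\min\{s\ge-b:\mu(J>s)\le\beta\}
\end{equation}
exists. We have $\mu(J>q)\le\beta\le\mu(J\ge q)$. The second inequality
is trivial if $q=-b$ and follows by letting $s\uparrow q$ otherwise. Put
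\begin{equation}\label{xi}
\theta\coloneqq\frac{\beta-\mu(J>q)}{\mu(J=q)},\qquad
\xi^*\coloneqq\frac{I_{\{J>q\}}+\theta I_{\{J=q\}}}{\beta},
\end{equation}
with the convention $0/0=0$. Then $\theta\in[0,1]$,
$\xi^*\in\mathcal R_\alpha(z)$, and $(J-q)\xi^*=(J-q)_+/\beta$. Thus,
$(\xi^*,q)$ gives equality in \eqref{weak}.
\end{IEEEproof}

We use one textbook fact, a form of the portmanteau theorem
\cite[Prop.~7.31]{bs}: \emph{under Assumption~\ref{as2}, the map
$z\mapsto\int_Sh\,\dd Q(\cdot|z)$ is usc whenever $h$ is bounded and
usc.} Under the total variation hypothesis of \cite{source}, this fact is
not needed, because the map is then continuous for every bounded Borel
$h$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm3}]
We drop the superscript $\alpha$.

\emph{Statement 1).} The claim holds for $J_T=c_T$. If $J_{t+1}$ is
bounded and usc, then $v_t$ and $J_t$ are bounded, and Lemma~\ref{lem}
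gives
\begin{equation*}
v_t(z)=\inf_{s\in\mathbb R}\Big(c_t(z)+s+
\frac1\beta\int_S(J_{t+1}-s)_+\,\dd Q(\cdot|z)\Big).
\end{equation*}
For fixed $s$, the integrand is bounded and usc, so the expression in
parentheses is usc in $z$. An infimum of usc functions is usc. Hence,
$v_t$ is usc, and so is $J_t=\inf_uv_t(\cdot,u)$.

\emph{Statement 2).} Fix a dense sequence $(a_n)$ in $A$. For each $x$,
the set $\{u:v_t(x,u)<J_t(x)+\epsilon/T\}$ is non-empty and open. Let
$\kappa_t(x)$ be the first $a_n$ that it contains. The map $\kappa_t$ is
Borel, since each set $\{x:v_t(x,a_n)<J_t(x)+\epsilon/T\}$ is Borel. Let
$\pi^\epsilon\coloneqq(\kappa_0,\dots,\kappa_{T-1})$.

Consider any $\pi\in\Pi$ and $\zeta\in\mathcal D_\alpha$. In the iterated
integral that defines $P_x^\pi$, multiplication by $\prod_t\xi_t$
replaces the transition at time $t$ with the stochastic kernel
$\xi_t(y|z)Q(\dd y|z)$. Write $E_x^{\pi,\zeta}$ for expectation under the
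resulting probability law, so that
$\rho_{\alpha,x}^\pi(Y)=\sup_\zeta E_x^{\pi,\zeta}(Y)$. Since $J_T=c_T$,
\begin{equation*}
Y-J_0(X_0)=\sum_{t=0}^{T-1}
\big(c_t(X_t,U_t)+J_{t+1}(X_{t+1})-J_t(X_t)\big).
\end{equation*}
Taking expectations and integrating out $X_{t+1}$ in the $t$th term gives
\begin{equation}\label{tele}
E_x^{\pi,\zeta}(Y)-J_0(x)=\sum_{t=0}^{T-1}
E_x^{\pi,\zeta}\big(w_t^\zeta(X_t,U_t)-J_t(X_t)\big),
\end{equation}
where
\begin{equation*}
w_t^\zeta(z)\coloneqq c_t(z)+\int_SJ_{t+1}(y)\,\xi_t(y|z)\,Q(\dd y|z)
\le v_t(z).
\end{equation*}
For $\pi=\pi^\epsilon$, each of the $T$ terms in \eqref{tele} is at most
$\epsilon/T$. The supremum over $\zeta$ yields 2).

\emph{Statement 3).} The inequality ``$\le$'' follows from 2). For the
converse, let $q(z)$, $\theta(z)$, and $\xi_t^*(\cdot|z)$ be given by
\eqref{quant}--\eqref{xi} with $J=J_{t+1}$. The function $q$ is Borel,
because for $s\ge-b$,
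\begin{equation*}
\{z:q(z)\le s\}=\{z:Q(\{J>s\}|z)\le\beta\}.
\end{equation*}
The probabilities $Q(\{J>q(z)\}|z)$ and $Q(\{J=q(z)\}|z)$ are integrals
of jointly Borel indicators against a Borel kernel, so they are Borel in
$z$. Therefore, $\theta$ is Borel, $\xi_t^*$ is jointly Borel, and
$\zeta^*\coloneqq(\xi_0^*,\dots,\xi_{T-1}^*)\in\mathcal D_\alpha$. Since
$\xi_t^*$ attains the maximum in Lemma~\ref{lem}, we have
$w_t^{\zeta^*}(x,u)=v_t(x,u)\ge J_t(x)$ for all $(x,u)$. With
$\zeta=\zeta^*$, every term in \eqref{tele} is thus non-negative, for any
$\pi\in\Pi$. Hence, $\rho_{\alpha,x}^\pi(Y)\ge J_0(x)$.
\end{IEEEproof}

\end{document}
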